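# Blocking Bits in DiLoCo: Tight Limits on Consensus with Overlapped Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored Gossip DiLoCo splits synchronization into a part that overlaps computation and a part that blocks it. We study how small the blocking part can be, over all protocols with unlimited communication at a delay of one round and $B$ blocking bits per worker per round. There are $M\ge2$ workers, each taking $H$ local SGD steps of size $\eta\le1/L$ on a common convex $L$-smooth loss in dimension $d\ge3$, with bounded gradient variance. We measure the worst-case consensus factor, which equals $1$ for DiLoCo.

With a unit outer step and no blocking, the best factor is $(1-\frac1M)\frac{4\eta LH}{\pi^2(2-\eta L)}$ to leading order in $\eta LH$. With $B$ blocking bits, the best mean-preserving protocol has factor $\Theta(1+\min\{\eta LH,d/B\})$. Giving up mean preservation replaces $d/B$ by $\min\{d/B,\sqrt{Md/B}\}$, with matching bounds for $B\gtrsim\log(Md)$. With DiLoCo's Nesterov hyperparameters and $\eta LH\ge20$, no mean-preserving protocol with $B\le d/10-3$ has a finite factor, while $O(\log(Md))$ bits suffice without mean preservation. These results concern worker disagreement, not training loss.

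## 1 Introduction

| Protocols | Outer gain $a=1$ | Outer gain $a>1$ |
|---|---|---|
| No blocking, $B=0$ | $\Theta(1+\kappa)$, with sharp constant | $\infty$ |
| Mean-preserving | $\Theta(1+\min\{\kappa,d/B\})$ | $\infty$ if $B\le(\frac d2-2)\log_2q-2$ |
| Arbitrary | $\Theta(1+\min\{\kappa,d/B,\sqrt{Md/B}\})$ | $\Theta(Md/B)$ if $B\le cd$ |

**Table 1: Optimal consensus factors on smooth convex losses.** Here $\kappa=\eta LH$, and $a$ is the weight of the newest outer gradient in the outer step. The last column assumes $\kappa\ge20$ and $q=a\sqrt{1-5/\kappa}>1$, and its constants depend on $a$ and $q$. The upper bounds in the last row need $B\ge C\log(Md)$.

DiLoCo (Douillard et al., 2023) synchronizes rarely, but its workers sit idle whenever it does. Hewa Koneputugodage et al. (2026) reduce this idle time with two mixing operations. Mix1 averages the parameters from the start of a round while the round is being computed. Mix2 blocks, and averages the new outer gradients. For contraction factors $\rho_1$ and $\rho_2$, they bound the consensus error by $F=1+\rho_2/(1-\rho_1)$ times DiLoCo's bound. In particular, removing all blocking communication costs only a factor of $2$. They ask how necessary the blocking step is.

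Their bound assumes that workers have the same expected outer gradient even when they start from different points. On a strongly convex quadratic, this fails as soon as two starting points differ. Without that assumption, it is unclear whether any synchronization rule achieves a constant factor with little blocking.

In this paper, we answer this question for all synchronization rules at once. We let Mix1 deliver the entire history of training, and we let Mix2 deliver any $B$ bits to each worker. Table 1 summarizes the results. A factor that stays bounded as $\eta LH$ grows requires a constant number of blocking bits per parameter, however much is communicated in the background.

The table also shows that gossip's preservation of the average has a price. Workers can agree more cheaply on a noisy common point than on their true average. The non-blocking channel then removes the noise one round later.

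## 2 Related Work

**Consensus Error in Local SGD.** Khaled et al. (2025) bound DiLoCo's consensus error on smooth convex losses using the nonexpansiveness of gradient steps. Hewa Koneputugodage et al. (2026), the closest work to ours, extend this to factored mixing under the extra assumption above. We measure distance to a virtual model that has received every update. This follows the elastic consistency of Nadiradze et al. (2021), and it reduces to consensus error for mean-preserving protocols.

**Overlapped Communication.** Overlap-Local-SGD (Wang et al., 2020) pulls workers toward a delayed anchor, in the manner of elastic averaging (Zhang et al., 2015). Later methods include eager updates (Kale et al., 2025), LOSCAR-SGD (Maziane et al., 2026) and LACCO (Kopyshevskiy et al., 2026). These works study particular rules. The guarantee for LOSCAR-SGD, for example, requires $\eta LH\le1/8$, whereas the obstruction studied here appears when $\eta LH$ is large.

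**Communication Lower Bounds.** Lower bounds on optimization error are known for intermittent communication (Woodworth et al., 2021) and limited bandwidth (Tyurin, 2026). Su and El Gamal (2010) and Davies et al. (2021) bound the bits needed for averaging. In our model all past data is free, and only the most recent information is charged. The bounds are similar in spirit to data-rate theorems in control (Nair and Evans, 2004). We know of no earlier protocol-independent consensus bound in this model.

**Compressed Averaging.** CHOCO-Gossip (Koloskova et al., 2019) preserves the mean under compression. Our mean-preserving protocol uses periodic quantization (Boufounos, 2012; Lu and De Sa, 2020) in the form of random Fourier features (Rahimi and Recht, 2007). Our anchor protocol uses the one-shot Wyner–Ziv code of Li and Anantharam (2021). Its square-root gain was suggested by the rounding schemes of Kindler et al. (2008).

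**Products of Contractions.** Many slowly turning projections can rotate a vector while barely shrinking it. This is classical; see Kopecká and Paszkiewicz (2017), and Huang et al. (2020) for the geometry of composed averaged operators. Our lower bound hides a random rotation of this kind inside one convex loss.

## 3 Preliminaries

**Instances.** Fix $M\ge2$, $d\ge3$, $H\ge1$, $\sigma>0$ and $0<\eta\le1/L$. An instance consists of a starting point $x_0$, a convex $L$-smooth function $f:\mathbb R^d\to\mathbb R$ with a minimizer, and a stochastic gradient oracle. The oracle is unbiased, has variance at most $\sigma^2$, and uses independent randomness at every call. These are Assumptions 1–3 of Hewa Koneputugodage et al. (2026). We write
$$\kappa=\eta LH,\qquad s^2=\eta^2\sigma^2H,\qquad K=\frac{4\kappa}{\pi^2(2-\eta L)}.$$
Bars denote averages over workers. Constants are absolute unless stated otherwise.

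**Local Steps.** In round $r$, worker $m$ starts at $z_{m,r}$, where $z_{m,0}=x_0$. With $g_{m,r,h}$ the oracle's answer at $y_{m,r,h}$, it computes
$$y_{m,r,0}=z_{m,r},\qquad y_{m,r,h+1}=y_{m,r,h}-\eta g_{m,r,h}\quad(0\le h<H).\tag{1}$$
We set $y_{m,r}=y_{m,r,H}$, $\Delta_{m,r}=y_{m,r}-z_{m,r}$ and $G_{m,r}=(g_{m,r,h})_{h<H}$.

**The Global Model.** The outer optimizer is Nesterov's method with learning rate $\gamma>0$ and momentum $\mu\in[0,1)$. Applied to all outer gradients, starting from $v_0=0$, it gives
$$v_{r+1}=\mu v_r+\overline\Delta_r,\qquad x_{r+1}=x_r+\gamma(\overline\Delta_r+\mu v_{r+1})=p_r+a\overline y_r.\tag{2}$$
Here $a=\gamma(1+\mu)$ is the *outer gain*, and $p_r=x_r+\gamma\mu^2v_r-a\overline z_r$ is determined before round $r$. The analysis of Factored Gossip DiLoCo uses $\gamma=1$ and $\mu=0$, so $a=1$. Its experiments use DiLoCo's values $\gamma=0.7$ and $\mu=0.9$, so $a=1.33$.

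## 4 Synchronization with a Blocking Budget

Section 4.1 defines the class of protocols. Section 4.2 describes the obstruction that they all face, and Section 4.3 introduces three protocols that match it.

### 4.1 Formulation

The history $\mathcal H_r$ consists of $x_0$, shared randomness, and every worker's gradients from rounds before $r$. A *protocol with budget $B$* is any measurable rule
$$z_{m,r+1}=\Phi_{m,r}(\mathcal H_r,\,G_{m,r},\,\Pi_{m,r}),\qquad \Pi_{m,r}\in\{0,1\}^B.$$
The message $\Pi_{m,r}$ may be any measurable function of $\mathcal H_r$ and of *all* workers' gradients in round $r$. The protocol may know every parameter fixed in Section 3.

Thus $\mathcal H_r$ contains everything that a Mix1 launched at the start of the round could deliver. The message $\Pi_{m,r}$ covers any Mix2 in which a worker receives at most $B$ bits, with any topology and any amount of interaction.

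The *consensus factor* of a protocol is
$$F=1+\sup_{\text{instances}}\ \sup_r\ \frac1{Ms^2}\sum_{m=1}^M\mathbb E\|z_{m,r}-x_r\|^2.$$

A protocol is *mean-preserving* if $\overline z_r=x_r$ almost surely, for all $r$ and all instances. Factored Gossip DiLoCo is mean-preserving, because its mixing is doubly stochastic and its outer step is linear. Its variants GlobalM1 and GlobalM1S have $B=0$. For mean-preserving protocols, Lemma C.1 gives
$$\mathbb E\Big[\frac1{M^2}\sum_{m,m'}\|y_{m,r,h}-y_{m',r,h}\|^2\Big]\le2\eta^2\sigma^2HF\qquad\text{for all }r,h.$$
The case $h=0$ shows that no constant below $F-1$ can replace $F$ here. So $F$ is the factor studied by Hewa Koneputugodage et al. (2026), up to an additive $1$.

We write $F^*(B)$ for the infimum of $F$ over protocols with budget $B$, and $F^*_{\rm mp}(B)$ for the infimum over mean-preserving ones.

### 4.2 Why the History Is Not Enough

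Mix1 tells a worker how it differed from the others at the start of the round. During the round, changing curvature can turn this difference through a right angle while removing only about a $1/K$ fraction of its squared length. If the new direction is random, the old difference says nothing about it. A large random shift, common to all workers' gradients, keeps each worker from learning the new direction on its own. A message of $B$ bits then selects one of $2^B$ corrections, none of which is well aligned with the difference unless $B$ is comparable to $d$.

### 4.3 Three Protocols

We use the following protocols, specified in Appendix A.

- **Damped** has $B=0$ and preserves the mean. It applies only a fraction, about $2/(\pi K)$, of the Mix1 correction.
- **Probe** preserves the mean. Random pairs of workers exchange one-bit measurements and make opposite corrections.
- **Anchor** does not preserve the mean. All workers decode the same noisy copy of one worker's parameters and move toward it.

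In each of them, a worker also sends at most $B$ blocking bits.

## 5 Results

All statements are in the setting of Section 3. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

### 5.1 No Blocking Communication

**Theorem 5.1.** *Let $a=1$. Then both $F^*(0)$ and $F^*_{\rm mp}(0)$ equal*
$$\Big(1-\frac1M\Big)K+O(1+\sqrt K).$$

For $\eta=1/L$ and many workers, the optimal factor is asymptotically $4H/\pi^2$. Hence no redesign of the non-blocking step recovers the factor $2$ under Assumptions 1–3 alone.

### 5.2 The Trade-off Between Blocking and Consensus

**Theorem 5.2.** *Let $a=1$ and $B\ge1$.*

1. *$F^*_{\rm mp}(B)=\Theta\big(1+\min\{\kappa,\,d/B\}\big)$.*
2. *$F^*(B)=\Omega\big(1+\min\{\kappa,\,d/B,\,\sqrt{Md/B}\}\big)$. A matching upper bound holds when $B\ge C\log(Md)$.*

Fix $M$ and a target factor $F$ with $1\ll F\ll\kappa$. Mean-preserving protocols need about $d/F$ blocking bits. Arbitrary protocols need about $d/F^2$, up to an additive logarithm.

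### 5.3 Outer Momentum

**Theorem 5.3.** *Let $\kappa\ge20$ and $q=a\sqrt{1-5/\kappa}>1$. With constants depending only on $a$ and $q$:*

1. *$F^*(0)=\infty$.*
2. *$F^*_{\rm mp}(B)=\infty$ whenever $B\le(d/2-2)\log_2q-2$.*
3. *$F^*(B)=\Omega(Md/B)$ for $1\le B\le cd$, and $F^*(B)=O(M+Md/B)$ for $B\ge C\log(Md)$.*

For $a=1.33$ and $\kappa\ge20$ we have $\log_2q>0.2$, so part 2 covers every $B\le d/10-3$. Mean preservation therefore raises the budget needed for any finite guarantee from at most logarithmic to at least linear in $d$.

## 6 Conclusion and Future Work

We determined how far non-blocking communication can replace blocking communication in controlling disagreement on smooth convex losses. With unit outer gain, removing all blocking costs a factor of order $1+\eta LH$. With a larger gain and large $\eta LH$, no finite guarantee remains. A small blocking budget can go much further if the workers' mean may deviate from the global model.

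The results have several limits. The hard instances start far from the minimizer and have large gradients, so extra bounds on these quantities could allow smaller factors. The inner optimizer is SGD with a constant step, and the background channel has a latency of one full round. We make no claim about training loss. The main lower bounds use rare, large gradient noise, although Remark B.6 shows that the trade-off persists under Gaussian noise.

Three questions remain open. Our bounds on $F^*(B)$ need not match for $1\le B<C\log(Md)$. We do not know the exact threshold in Theorem 5.3(2). Finally, Anchor uses a random code for which we give no efficient decoder.

## References

- Boufounos (2012). Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*.
- Davies, Gurunathan, Moshrefi, Ashkboos, Alistarh (2021). New bounds for distributed mean estimation and variance reduction. *ICLR*.
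- Douillard et al. (2023). DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105.
- Hewa Koneputugodage et al. (2026). Factored Gossip DiLoCo: Reducing blocking communication in DiLoCo. arXiv:2606.22768.
- Huang, Ryu, Yin (2020). Tight coefficients of averaged operators via scaled relative graph. arXiv:1912.01593.
- Kale, Douillard, Donchev (2025). Eager updates for overlapped communication and computation in DiLoCo. arXiv:2502.12996.
- Khaled et al. (2025). Understanding outer optimizers in Local SGD. arXiv:2509.10439.
- Kindler, O'Donnell, Rao, Wigderson (2008). Spherical cubes and rounding in high dimensions. *FOCS*.
- Koloskova, Stich, Jaggi (2019). Decentralized stochastic optimization and gossip algorithms with compressed communication. arXiv:1902.00340.
- Kopecká, Paszkiewicz (2017). Strange products of projections. *Israel J. Math.*
- Kopyshevskiy, Thérien, Pinto, Oyallon (2026). LACCO: Local accumulation with computation–communication overlap. arXiv:2611.17991.
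- Li, Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. arXiv:1812.03616.
- Lu, De Sa (2020). Moniqua: Modulo quantized communication in decentralized SGD. arXiv:2002.11787.
- Maziane, Mahran, Maranjyan, Richtárik (2026). LOSCAR-SGD. arXiv:2605.20866.
- Nadiradze, Markov, Chatterjee, Kungurtsev, Alistarh (2021). Elastic consistency. arXiv:2001.05918.
- Nair, Evans (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Su, El Gamal (2010). Distributed lossy averaging. arXiv:0901.4134.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Wang, Liang, Joshi (2020). Overlap Local-SGD. arXiv:2002.09539.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
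- Zhang, Choromanska, LeCun (2015). Deep learning with elastic averaging SGD. *NeurIPS*.

## Appendix A: Detailed Protocols

We drop the round index and write $z_m^+$ for $z_{m,r+1}$. At the end of a round, every worker knows $p$ and all starting points $z_m$. Each round uses fresh shared randomness.

**Damped** ($a=1$). Let $K'=\max\{K,K_0\}$ for a large constant $K_0$, and let $\alpha=2/(\pi K')$. Set
$$z_m^+=p+y_m-\alpha(z_m-\overline z).$$

**Probe** ($a=1$). Let $b=\min\{B,d\}$ and draw a uniformly random maximum matching of the workers. Each pair $(m,m')$ with $D=\|z_m-z_{m'}\|>0$ proceeds as follows.

1. For $i\le b$, draw independent $\xi_i\sim N(0,I_d)$ and $\phi_i$ uniform on $[0,2\pi]$.
2. Worker $m$ sends a random sign with mean $\sin(\langle\xi_i,y_m\rangle/D+\phi_i)$. Worker $m'$ sends one with mean $\cos(\langle\xi_i,y_{m'}\rangle/D+\phi_i)$. The signs are drawn independently. Let $\varsigma_i$ be their product.
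3. With $\widehat\delta=D\sum_i\varsigma_i\xi_i$, set $z_m^+=p+y_m-\widehat\delta/(64d)$ and $z_{m'}^+=p+y_{m'}+\widehat\delta/(64d)$.

All other workers set $z_m^+=p+y_m$.

**Anchor** (parameter $\epsilon\in(0,1]$). Let $b=\lfloor B/2\rfloor-1$ and $D^2=\sum_m\|z_m-z_1\|^2$. If $D=0$, set $z_m^+=p+ay_m$. Otherwise let $\mathcal N_m=N(y_m,\frac{12D^2}{b}I_d)$.

The workers share a unit-intensity Poisson process on $(\mathbb R^d\times\{0,1\}^b)\times\mathbb R_+$. Each point $(x,t)$ also carries an independent uniform $b$-bit checksum. For a probability density $P$ on $\mathbb R^d\times\{0,1\}^b$, let $X_P$ be the $x$-part of the point minimizing $t/P(x)$.

1. Worker 1 computes $(o_1,i)=X_{\mathcal N_1\times\mathrm{Unif}}$ and announces the label $i$ and the checksum.
2. Each other worker computes $(o_m,i)=X_{\mathcal N_m\times\delta_i}$, where $\delta_i$ is the point mass at $i$.
3. Let $\iota=1$ if all checksums agree, and $\iota=0$ otherwise. Set
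$$z_m^+=p+a\big(y_m+\epsilon\iota(o_m-y_m)\big).$$

The announcement and a running agreement bit travel along a path through the workers, and $\iota$ travels back. Each worker sends at most $2b+2\le B$ bits and receives at most as many.

## Appendix B: Lower Bounds and Proofs

We assume $\kappa\ge20$, since otherwise the claimed lower bounds follow from $F\ge1$. Put $\ell=\eta L$, $\varphi=\pi/(2H)$ and $k=\lfloor(d-1)/2\rfloor\ge d/4$.

Write points of $\mathbb R^d$ as $(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$. A *frame* is a $(d-1)\times k$ matrix $U$ with orthonormal columns. When $U^\top$ is applied to a point of $\mathbb R^d$, it acts on the $\xi$-part.

### B.1 The Hard Instance

**Lemma B.1.** *There are $\rho\in(0,1)$ and $\nu>0$, depending only on $\ell$ and $H$, with the following properties. For any frames with $U^\top U'=(\cos\varphi)I$, there is a symmetric matrix $A(U,U')$ such that*
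$$\nu LI\preceq A\preceq(1-\nu)LI,\qquad(I-\eta A)U'=\rho U.$$
*Moreover, $R=\rho^H$ satisfies $R^2\ge1-5/\kappa$ and $R^2/(1-R^2)\ge K-2$.*

*Proof.* Let $t_0=(2-\ell)\varphi^2/(2\ell)$. Then $2Ht_0=1/K$ and $t_0/\ell\le\pi^2/(4\kappa^2)$. Hence $t_1=t_0(1+3/\kappa^2)$ satisfies $t_1(\ell-t_1)\ge\ell t_0$. Put
$$\rho'=1-t_1,\qquad Y=U'-\rho'U,\qquad P=\frac{YY^\top}{1-\rho'\cos\varphi}.$$
Since $Y^\top U'=(1-\rho'\cos\varphi)I$, we have $(I-P)U'=\rho'U$. Also $Y^\top Y=(1-2\rho'\cos\varphi+\rho'^2)I$, and
$$\begin{aligned}\ell(1-\rho'\cos\varphi)-(1-2\rho'\cos\varphi+\rho'^2)&=t_1(\ell-t_1)-(2-\ell)\rho'(1-\cos\varphi)\\&\ge\ell t_0(1-\rho')>0.\end{aligned}$$
So $0\preceq P\prec\ell I$, and $\|P\|$ does not depend on the frames.

Define $A$ by $I-\eta A=(1-\epsilon)(I-P)$, and put $\rho=(1-\epsilon)\rho'$. For small $\epsilon>0$, the spectrum of $A$ lies in $(0,L)$ and $1-\rho\le t_0(1+4/\kappa^2)$. Therefore $1-R^2\le(1+4/\kappa^2)/K$. Both bounds on $R$ follow, using $2\kappa/\pi^2\le K\le4\kappa/\pi^2$. ∎

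Fix a number of rounds $N$ and let $J=NH$. We index steps by $j=rH+h$. The instance is random and has a scale parameter $\Lambda$, which will tend to infinity.

**Rotations.** Fix orthogonal $k$-dimensional subspaces $V_0,V_1\subset\mathbb R^{d-1}$. Let $U_0,\dots,U_N$ be independent, with $U_r$ a uniformly random frame of $V_{r\bmod2}$. Put
$$\widetilde U_{rH+h}=\cos(h\varphi)U_r+\sin(h\varphi)U_{r+1}\quad(0\le h\le H),\qquad A_j=A(\widetilde U_j,\widetilde U_{j+1}).$$

**Shifts.** For $j<J$, draw independent $\omega_j\sim N(0,\Lambda^{2j+2}I_{d-1})$. Let
$$Q_j(\xi)=\tfrac12\xi^\top\big(A_j-\tfrac L2I\big)\xi+\omega_j^\top\xi,$$
omitting the linear term if $\|\omega_j\|>L\Lambda^{J+1}$.

**Clock.** Run (1) and (2) without noise on $\lambda t^2/2$, starting from $t=1$, with $z_{m,r}=x_r$. Let $\tau_j$ be the query at step $j$. As a polynomial in $1-\eta\lambda$, $\tau_j$ has degree exactly $j$. This follows by induction, since $a>0$ and $v_r$ has degree at most $rH$.

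We can therefore fix $\lambda\in(0,L)$ for which $\tau_0,\dots,\tau_{J-1}$ are distinct. Choose smooth functions $\psi_j:\mathbb R\to[0,1]$ with disjoint compact supports and $\psi_j=1$ near $\tau_j$.

**Loss and Oracle.** Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, compactly supported and equal to $1$ on the unit ball, with
$$\|\nabla\chi(\xi)\|\le\frac\nu{12\|\xi\|},\qquad\|\nabla^2\chi(\xi)\|\le\frac\nu{12\|\xi\|^2}.$$
A sufficiently slowly varying function of $\log\|\xi\|$ has these properties. Define $x_0=(S,0)$ and
$$f(t,\xi)=\frac\lambda2t^2+\frac L4\|\xi\|^2+\chi\big(\xi/\Lambda^{J+1}\big)\sum_{j<J}\psi_j(t/S)\,Q_j(\xi).$$
The oracle returns $\nabla f(t,\xi)+\big(0,\sum_j\psi_j(t/S)\widetilde U_{j+1}\zeta\big)$. Here $\zeta\in\mathbb R^k$ is a fresh *seed* with mean zero and $\mathbb E\|\zeta\|^2\le\sigma^2$. We write $\zeta_{m,j}$ for worker $m$'s seed at step $j$.

**Lemma B.2.** *There is a deterministic $S=S(\Lambda)\ge\Lambda$ for which every realization is a valid instance.*

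*Proof.* The oracle is unbiased and has variance at most $\sigma^2$.

Where the cutoff varies, $\|\xi\|\ge\Lambda^{J+1}$, so $\|\nabla Q_j\|\le2L\|\xi\|$ and $|Q_j|\le2L\|\xi\|^2$. Thus $\nabla^2_{\xi\xi}f$ is a convex combination of $\frac L2I$ and one $A_j$, plus a matrix of norm at most $\nu L/2$. Its spectrum lies in $[\nu L/2,(1-\nu/2)L]$.

The mixed derivatives and $\partial_t^2f-\lambda$ are $O(1/S)$ for fixed $\Lambda$, uniformly over points and realizations. For large $S$, the function $f$ is therefore strongly convex and $L$-smooth. ∎

### B.2 One Round

In this subsection, fix a protocol and any square-integrable joint law for the array of seeds $\boldsymbol\zeta$. The law does not depend on $\Lambda$, and the seeds are independent of all other randomness. We assume that
$$\mathbb E\|z_{m,r}-x_r\|^2\ \text{ stays bounded along a sequence }\Lambda\to\infty,\text{ for all }m\text{ and }r\le N.\tag{3}$$
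All $o(1)$ terms refer to this sequence. Define $n_{m,r}=-\eta\sum_{h<H}\rho^{H-1-h}\zeta_{m,rH+h}$.

**Lemma B.3.** *Under (3), the following hold for all $m,m'$ and $r<N$.*

*(a) With probability $1-o(1)$,*
$$U_{r+1}^\top(y_{m,r}-y_{m',r})=R\,U_r^\top(z_{m,r}-z_{m',r})+n_{m,r}-n_{m',r}.$$

*(b) The joint law of $U_{r+1}$ and $\mathcal V_{m,r}=(\mathcal H_r,G_{m,r},U_r,\boldsymbol\zeta)$ is within $o(1)$ in total variation of the product of its marginals.*

*Proof.* Define the *linear run* using the same protocol and randomness, but answering every query $(t,\xi)$ of worker $m$ at step $j$ with
$$\big(\lambda t,\ A_j\xi+\omega_j+\widetilde U_{j+1}\zeta_{m,j}\big).\tag{4}$$
Let $\mathcal E$ be the event that all seeds and all errors $z_{m,r}-x_r$ of the actual run have norm at most $\sqrt\Lambda$, and that $\|\omega_j\|\le\Lambda^{j+3/2}$ for all $j$. Markov's inequality gives $\Pr(\mathcal E)\to1$.

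We claim that on $\mathcal E$, for large $\Lambda$, every query at step $j$ satisfies
$$|t-S\tau_j|\le C'\sqrt\Lambda,\qquad\|\xi\|\le C'\Lambda^{j+1/2},\tag{5}$$
with $C'$ independent of $\Lambda$. Near such a query, $\psi_j$ and the cutoff equal $1$, so the actual answer is (4). Conversely, suppose all earlier answers were given by (4). By (1) and (2), the query at step $j$ is then $(S\tau_j,0)$ plus a linear function of the errors, the seeds and $\omega_0,\dots,\omega_{j-1}$. The coefficients are bounded independently of $\Lambda$. This proves (5) by induction, and shows that the two runs agree on $\mathcal E$.

In the linear run, the shifts cancel in differences between workers. Part (a) now follows from $\widetilde U_{j+1}^\top(I-\eta A_j)=\rho\widetilde U_j^\top$.

For (b), it suffices to consider the linear run. Condition on the frames, the seeds, the shared randomness and the shifts before round $r$. This determines $\mathcal H_r$, by a function that does not involve $U_{r+1}$. The $t$-parts of $G_{m,r}$ are functions of $\mathcal H_r$.

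Given also worker $m$'s earlier gradients in this round, the $\xi$-part of its gradient at step $j$ has law $N(\vartheta_j,\Lambda^{2j+2}I)$, where $\vartheta_j=A_j\xi+\widetilde U_{j+1}\zeta_{m,j}$. By coupling one step at a time, we can replace these $\xi$-parts with independent centered Gaussians. The cost in total variation is at most
$$\sum_j\mathbb E\min\big\{1,\|\vartheta_j\|/\Lambda^{j+1}\big\},$$
which is $o(1)$ by (5). After this replacement, $\mathcal V_{m,r}$ is independent of $U_{r+1}$. ∎

Define worker $m$'s *correction* by
$$u_{m,r}=z_{m,r+1}-p_r-ay_{m,r}=(z_{m,r+1}-x_{r+1})-a(y_{m,r}-\overline y_r).\tag{6}$$
The first expression shows that $u_{m,r}$ is a function of $(\mathcal H_r,G_{m,r},\Pi_{m,r})$. The second shows that $\overline u_r=0$ for mean-preserving protocols. Since exact gradient steps are nonexpansive,
$$\|y_{m,r}-y_{m',r}\|\le\|z_{m,r}-z_{m',r}\|+\eta\sum_{h<H}\big(\|\zeta_{m,rH+h}\|+\|\zeta_{m',rH+h}\|\big).\tag{7}$$
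So the corrections are bounded in $L^2$. We repeatedly use the fact that an $L^2$-bounded variable has expectation $o(1)$ on an event of probability $o(1)$.

Put $\beta=1-(1-1/k)2^{-B/(k-1)}$ for $k\ge2$, and $\beta=1$ for $k=1$. Since $\beta\le1/k+B\ln2/(k-1)$ for $k\ge2$, we have in both cases
$$\beta\le10B/d\qquad\text{for }B\ge1.\tag{8}$$

**Lemma B.4.** *Assume (3), and let $r<N$.*

*(a) Put $w_r=U_r^\top(z_{1,r}-z_{2,r})$ and $X_r=a(Rw_r+n_{1,r}-n_{2,r})$. Then*
$$\mathbb E\|w_{r+1}\|\ge(1-2\beta)\,\mathbb E\|X_r\|-6\sqrt{\beta\,\mathbb E\|u_{2,r}\|^2}-o(1).$$

*(b) Put instead $w_r=U_r^\top(z_{1,r}-\overline z_r)$ and $X_r=a(Rw_r+n_{1,r}-\overline n_r)$. If the protocol is mean-preserving, then*
$$\mathbb E\|w_{r+1}\|\ge(1-\beta)\,\mathbb E\|X_r\|-o(1).$$

*(c) In the notation of (b), any protocol with $B=0$ satisfies $\mathbb E[\varsigma w_{r+1}]=\mathbb E[\varsigma X_r]+o(1)$ for every sign $\varsigma$ determined by $\boldsymbol\zeta$.*

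*Proof.* Write $X=X_r$ and $\alpha_m=U_{r+1}^\top u_{m,r}$. Let $\theta_m\in[0,\pi/2]$ be the angle between the lines spanned by $X$ and $\alpha_m$, with $\theta_m=\pi/2$ if either vector is zero.

Given $\mathcal V_{m,r}$, the vector $X$ is fixed, and $u_{m,r}$ lies in a fixed list of $2^B$ candidates. Suppose first that $U_{r+1}$ is independent of $\mathcal V_{m,r}$. Then the image of each candidate under $U_{r+1}^\top$ is zero or has a uniformly random direction in $\mathbb R^k$.

For $k\ge2$, the sine of the angle between a uniform direction and a fixed line has density proportional to $x^{k-2}(1-x^2)^{-1/2}$. The second factor is increasing, so the distribution function is at most $x^{k-1}$. By a union bound, the smallest sine in the list has conditional expectation at least
$$\int_0^{2^{-B/(k-1)}}(1-2^Bx^{k-1})\,dx=1-\beta.$$
For $k=1$ this bound is trivial.

The smallest sine is a bounded function of $(\mathcal V_{m,r},U_{r+1})$, and $X$ is bounded in $L^2$. Lemma B.3(b) therefore transfers the bound to the actual law:
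$$\mathbb E\big[\|X\|\sin\theta_m\big]\ge(1-\beta)\mathbb E\|X\|-o(1),\qquad\mathbb E\cos^2\theta_m\le2\beta+o(1).\tag{9}$$
The second inequality uses $\cos^2\theta\le2(1-\sin\theta)$. From now on we work on the event of Lemma B.3(a).

For (b), $w_{r+1}=X+\alpha_1$. Thus $\|w_{r+1}\|\ge\|X\|\sin\theta_1$, and (9) applies.

For (a), $w_{r+1}=X+\alpha_1-\alpha_2$. Put $e=\|\alpha_1-\alpha_2\|$. Using $\|\alpha_1\|\le e+\|\alpha_2\|$ and then minimizing over $e$,
$$\begin{aligned}\|w_{r+1}\|^2&\ge\|X\|^2-2e\|X\|\cos\theta_1+e^2-2\|X\|\|\alpha_2\|(\cos\theta_1+\cos\theta_2)\\&\ge\|X\|^2\sin^2\theta_1-2\|X\|\|\alpha_2\|(\cos\theta_1+\cos\theta_2).\end{aligned}$$
It follows that
$$\|w_{r+1}\|\ge\|X\|\sin^2\theta_1-2\|u_{2,r}\|(\cos\theta_1+\cos\theta_2).$$
Indeed, this is trivial if $\|w_{r+1}\|\ge\|X\|$, and otherwise $\|w_{r+1}\|\ge\|w_{r+1}\|^2/\|X\|$. Now take expectations, using $\sin^2\theta\ge2\sin\theta-1$, (9) and Cauchy–Schwarz.

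For (c), $w_{r+1}=X+\alpha_1-\overline\alpha$. When $B=0$, each $\varsigma u_{m,r}$ is a function of $\mathcal V_{m,r}$. The frames $U_{r+1}$ and $-U_{r+1}$ have the same law. So by Lemma B.3(b), the laws of $\varsigma\alpha_m$ and $-\varsigma\alpha_m$ are $o(1)$ apart in total variation. They are bounded in $L^2$, so $\mathbb E[\varsigma\alpha_m]=o(1)$. ∎

### B.3 A Single Perturbation

Take seeds equal to $\pm\sigma\varepsilon^{-1/2}e_1$ with probability $\varepsilon/2$ each, and zero otherwise. We measure lengths in units of $\eta\sigma\varepsilon^{-1/2}$. In these units, a nonzero seed moves a worker by at most $1$, and $s^2=\varepsilon H$.

**Lemma B.5.** *Let a protocol have factor $F<\infty$, and let $N_0\ge1$. There are $N$, $\varepsilon$, a labeling of the workers, a step $j_0$ in a round $r_0\le N-N_0$, and a sequence $\Lambda\to\infty$ with the following property. Conditionally on $\zeta_{1,j_0}$ being the only nonzero seed in the first $N$ rounds,*
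$$\sum_{r\le N}\sum_m\mathbb E\|z_{m,r}-x_r\|^2\le F,\qquad\sum_{r<N}\mathbb E\|u_{2,r}\|^2\le\frac{2(1+2a)^2F}M.\tag{10}$$

*Proof.* Without conditioning, the first sum is at most $NM(F-1)\varepsilon H$, by Lemma B.2 and the definition of $F$.

There are $MH(N-N_0+1)$ choices of a worker and a step in rounds $0,\dots,N-N_0$. The corresponding events are disjoint, and each has probability at least $\varepsilon(1-\varepsilon)^{MJ}$. For one of them, the conditional sum is at most
$$\frac{(F-1)N}{(N-N_0+1)(1-\varepsilon)^{MJ}}.$$
This is at most $F$ if we first take $N$ large and then $\varepsilon$ small. Call the chosen worker 1.

By (7), Minkowski's inequality, and the identity $\sum_m\|y_m-\overline y\|^2=\frac1M\sum_{m<m'}\|y_m-y_{m'}\|^2$,
$$\Big(\sum_{r<N}\sum_m\mathbb E\|y_{m,r}-\overline y_r\|^2\Big)^{1/2}\le\sqrt F+1\le2\sqrt F.$$
Then (6) gives $\sum_{r,m}\mathbb E\|u_{m,r}\|^2\le(1+2a)^2F$. Among the other $M-1\ge M/2$ workers, call the one with the smallest contribution worker 2. There are finitely many possible choices, so they are constant along some sequence $\Lambda\to\infty$. ∎

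### B.4 Proof of the Lower Bounds

Suppose that $F<\infty$. We work under the conditional law of Lemma B.5, which satisfies (3).

The only nonzero noise term is $n_{1,r_0}=\varsigma\rho^{h}e_1$, for some $h<H$. The uniform sign $\varsigma$ is independent of $(\mathcal H_{r_0},U_{r_0})$. By symmetry, $\mathbb E\|X_{r_0}\|\ge aR$ in Lemma B.4(a), and $\mathbb E\|X_{r_0}\|\ge aR/2$ in Lemma B.4(b). In later rounds, $X_r=aRw_r$.

Pass to a subsequence along which the following limits exist:
$$W_i=\lim\mathbb E\|w_{r_0+i}\|,\qquad T_i=\lim\big(\mathbb E\|u_{2,r_0+i}\|^2\big)^{1/2}.$$

**No blocking.** For $1\le i\le N_0$, Lemma B.4(c) gives
$$\|\mathbb E[\varsigma w_{r_0+i}]\|\ge(1-1/M)(aR)^i-o(1).$$
Also $\sum_m\|z_m-x\|^2\ge\sum_m\|z_m-\overline z\|^2\ge\frac M{M-1}\|z_1-\overline z\|^2$. Since $N_0$ is arbitrary, (10) yields
$$F\ge\Big(1-\frac1M\Big)\sum_{i\ge1}(aR)^{2i}.$$
For $a=1$, this is at least $(1-1/M)(K-2)$ by Lemma B.1, which is the lower bound in Theorem 5.1. If $q>1$, the series diverges because $aR\ge q$. This proves Theorem 5.3(1).

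**Mean-preserving protocols.** Let $B\ge1$ and $\Gamma=(1-\beta)aR$. Lemma B.4(b) gives $W_i\ge\Gamma^i/2$, and (10) gives $\sum_{i\le N_0}W_i^2\le F$. Hence
$$F\ge\frac14\sum_{i\ge1}\Gamma^{2i}.$$

For $a=1$, we have $1-\Gamma\le\beta+5/\kappa$. If $\beta+5/\kappa\le1/2$, then $F\ge1/(32(\beta+5/\kappa))$. Together with (8) and $F\ge1$, this gives the lower bound in Theorem 5.2(1).

Under the hypothesis of Theorem 5.3(2), we have $k\ge2$ and $B\le(k-1)\log_2q-2$. Thus
$$\Gamma^{k-1}\ge q^{k-1}(1-1/k)^{k-1}2^{-B}\ge4/e>1.$$
The series diverges, which proves Theorem 5.3(2).

**Arbitrary protocols.** Let $B\ge1$. We may assume $\beta\le1/4$. Otherwise Theorem 5.2(2) follows from $F\ge1$, and Theorem 5.3(3) excludes this case by the choice of $c$.

Put $\Gamma=(1-2\beta)aR$. Lemma B.4(a) and (10) give, for $1\le i\le N_0$,
$$W_i\ge\Gamma^i-6\sqrt\beta\sum_{l<i}\Gamma^{i-1-l}T_l,\qquad\sum_iW_i^2\le2F,\qquad\sum_lT_l^2\le\frac{2(1+2a)^2F}M.\tag{11}$$

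For $a=1$, take $N_0=\lceil9F\rceil\le10F$. Then some $W_i$ is less than $1/2$. Cauchy–Schwarz gives $\sum_{l<N_0}T_l\le14F/\sqrt M$. Therefore
$$\frac12>1-10F\Big(2\beta+\frac5\kappa\Big)-84F\sqrt{\frac\beta M}.$$
With (8), this is the lower bound in Theorem 5.2(2).

For $q>1$, choose $c$ so that $B\le cd$ implies $\beta\le1/4$ and $\Gamma\ge(1+q)/2$. Divide the first inequality in (11) by $\Gamma^i$ and take $i=N_0$. Cauchy–Schwarz gives
$$\Gamma^{-N_0}\sqrt{2F}\ge1-6(1+2a)\sqrt{\frac{2\beta F}{(\Gamma^2-1)M}}.$$
Letting $N_0\to\infty$ gives $F\ge(\Gamma^2-1)M/(72(1+2a)^2\beta)$. With (8), this is the lower bound in Theorem 5.3(3). ∎

**Remark B.6 (Gaussian noise).** Let $a=1$, $d\ge5$ and $B\ge1$, and restrict the supremum defining $F$ to oracles with Gaussian noise, whose covariance may depend on the query. Then $F=\Omega(\min\{\kappa,\sqrt{d/B}\})$ for all protocols, and $F=\Omega(\min\{\kappa,d/B\})$ for mean-preserving ones.

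To prove this, assume $\beta\le1/4$ and take $\zeta\sim N(0,\sigma^2I/k)$. By (6), Lemma C.1 and averaging, along a sequence $\Lambda\to\infty$ there are two workers whose expected squared errors and corrections sum to $O(NFs^2)$ over the $N$ rounds. Label them 1 and 2.

The noise in $X_r$ is an isotropic Gaussian, independent of $w_r$, with total variance $\Theta(s^2)$. Its component orthogonal to $w_r$ has norm $\Omega(s)$ with constant probability. Apply Jensen's inequality to the parallel component, and then to $x\mapsto1/(s+x)$. This gives
$$\mathbb E\|X_r\|\ge R\,\mathbb E\|w_r\|+\frac{cs^2}{s+\mathbb E\|w_r\|}.$$
Sum Lemma B.4(a) over $r<N$, divide by $Ns$, and let $\Lambda\to\infty$. We obtain
$$F^{-1/2}=O\big(\sqrt{F/N}+\sqrt F\,(1/\kappa+\beta+\sqrt\beta)\big).$$
Letting $N\to\infty$ proves the first bound. Using Lemma B.4(b) instead removes the term $\sqrt\beta$ and proves the second.

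## Appendix C: Upper Bounds and Proofs

Throughout, we condition on the starting points of a round. For two workers, write $\delta_h=y_{m,r,h}-y_{m',r,h}$. Then
$$\delta_{h+1}=\delta_h-e_h+\varepsilon_h,$$
where $e_h$ is $\eta$ times the difference of their true gradients. Given the past, the noise $\varepsilon_h$ has mean zero and second moment at most $2\eta^2\sigma^2$. Cocoercivity of $\nabla f$ gives
$$\|\delta_h-e_h\|^2\le\|\delta_h\|^2-(2/\ell-1)\|e_h\|^2.\tag{12}$$

The first inequality in the next lemma is the argument of Khaled et al. (2025).

**Lemma C.1.** *$\mathbb E\|\delta_h\|^2\le\|\delta_0\|^2+2s^2$ for $h\le H$, and $\mathbb E(\|\delta_H\|-\|\delta_0\|)_+^2\le2s^2$.*

*Proof.* For $t\ge0$, the function $\Psi(x)=(\|x\|-t)_+^2$ is the squared distance to a ball. It has a $2$-Lipschitz gradient and is nondecreasing in $\|x\|$. By (12), $\mathbb E\Psi(\delta_{h+1})\le\mathbb E\Psi(\delta_h)+2\eta^2\sigma^2$. Take $t=0$ and $t=\|\delta_0\|$. ∎

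### C.1 Damped

**Lemma C.2.** *For $a=1$, Damped has $F\le(1-1/M)K+O(1+\sqrt K)$.*

*Proof.* The next difference between two workers is $\delta^+=\delta_H-\alpha\delta_0$. We show that
$$\mathbb E\|\delta^+\|^2\le\Big(1-\frac1{K'}+\frac C{K'^2}\Big)\|\delta_0\|^2+2s^2+\frac C{K'}\big(s\|\delta_0\|+s^2\big).\tag{13}$$
The case $\delta_0=0$ is Lemma C.1. Otherwise, rescale lengths, including $s$, so that $\|\delta_0\|=1$. Define
$$D=\sum_{h<H}\big(\|\delta_h\|^2-\|\delta_h-e_h\|^2\big),\qquad Z_h=\sum_{i<h}\big(2\langle\delta_i-e_i,\varepsilon_i\rangle+\|\varepsilon_i\|^2\big).$$
Then $\|\delta_H\|^2=1-D+Z_H$ and $\mathbb EZ_H\le2s^2$. Hence
$$\|\delta^+\|^2=1+\alpha^2+Z_H-\frac Y{K'},\qquad Y=K'D+\frac4\pi\langle\delta_H,\delta_0\rangle.$$
Put
$$\epsilon=\frac1{K'}+\max_h\Big\|\sum_{i<h}\varepsilon_i\Big\|+\max_h|Z_h|.$$
Doob's $L^2$ inequality and Lemma C.1 give $\mathbb E\epsilon\le1/K'+C(s+s^2)$. So (13) follows once we show that $Y\ge1-C\epsilon$ on every sample path.

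Since $\|\delta_H\|\le1+\epsilon$, this is immediate if $K'D\ge3$ or $\epsilon\ge1/100$. Otherwise, consider the polygon with vertices
$$\delta_0-\sum_{i<h}e_i=\delta_h-\sum_{i<h}\varepsilon_i,\qquad0\le h\le H.$$
Its vertices have norms in $[1-4\epsilon,1+2\epsilon]$, and its edges satisfy $\|e_h\|^2\le D\le3\epsilon$. Each edge therefore subtends an angle at the origin of at most
$$2\arcsin\frac{\|e_h\|}{2(1-4\epsilon)}\le(1+C\epsilon)\|e_h\|.$$
Let $\theta\in[0,\pi]$ be the angle between the first and last vertices. Then $\theta\le(1+C\epsilon)\sum_h\|e_h\|$ and $\langle\delta_H,\delta_0\rangle\ge\cos\theta-C\epsilon$.

Since $K(2/\ell-1)=4H/\pi^2$, (12) and Cauchy–Schwarz give $K'D\ge\frac4{\pi^2}(\sum_h\|e_h\|)^2$. Thus
$$Y\ge\frac4{\pi^2}\big(\theta^2+\pi\cos\theta\big)-C\epsilon\ge1-C\epsilon.$$
The last step holds because $2\theta-\pi\sin\theta$ is nonpositive on $[0,\pi/2]$ and nonnegative on $[\pi/2,\pi]$. This proves (13).

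Finally, use $2s\|\delta_0\|\le\sqrt{K'}s^2+\|\delta_0\|^2/\sqrt{K'}$ in (13) and iterate from zero. For $K_0$ large enough, every pair satisfies
$$\mathbb E\|z_{m,r}-z_{m',r}\|^2\le2s^2\big(K'+O(\sqrt{K'})\big).$$
Since $\overline z_r=x_r$, summing over pairs gives $F\le1+(1-1/M)(K'+O(\sqrt{K'}))$. ∎

### C.2 Probe

**Lemma C.3.** *For $a=1$ and $B\ge1$, Probe has $F=O(1+d/B)$.*

*Proof.* Condition on the local steps. Consider a matched pair with $\delta=\delta_H$ and $D=\|\delta_0\|>0$.

Averaging over $\phi_i$ gives $\mathbb E[\varsigma_i\mid\xi_i]=\frac12\sin(\langle\xi_i,\delta\rangle/D)$. Gaussian integration by parts then gives
$$\mathbb E\widehat\delta=\frac b2w\delta,\qquad w=e^{-\|\delta\|^2/(2D^2)}.$$
The total variance of $\widehat\delta$ is at most $bdD^2$.

The next difference is $\delta^+=\delta-\widehat\delta/(32d)$. With $\epsilon=b/(32d)$, we get
$$\mathbb E\|\delta^+\|^2\le(1-\epsilon w/2)\|\delta\|^2+\epsilon D^2/32.$$
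If $\|\delta\|\le2D$, then $w\ge1/8$. Otherwise $\|\delta\|^2\le4(\|\delta\|-D)_+^2$. In both cases,
$$\mathbb E\|\delta^+\|^2-\|\delta\|^2\le\epsilon\Big(-\frac{\|\delta\|^2}{16}+\frac{(\|\delta\|-D)_+^2}4+\frac{D^2}{32}\Big).\tag{14}$$
This also holds for $D=0$, where $\delta^+=\delta$.

Let $V(z)=\frac1M\sum_m\|z_m-\overline z\|^2=\frac1{M^2}\sum_{m<m'}\|z_m-z_{m'}\|^2$. The update of one pair changes $V$ by $(\|\delta^+\|^2-\|\delta\|^2)/(2M)$. Each pair is matched with probability $1/(M-1)$ if $M$ is even, and $1/M$ if $M$ is odd. By (14) and Lemma C.1, for a fixed $\epsilon'\in[\epsilon/2,\epsilon]$,
$$\mathbb EV(z^+)\le\Big(1-\frac{\epsilon'}{16}\Big)\big(V(z)+s^2\big)+\frac{\epsilon's^2}4+\frac{\epsilon'V(z)}{32}\le\Big(1-\frac{\epsilon'}{32}\Big)V(z)+2s^2.$$
Hence $\mathbb EV\le128s^2/\epsilon$ in every round. The protocol preserves the mean, so $F\le1+4096d/b$. ∎

### C.3 Anchor

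We use the following result, in the notation of Appendix A.

**Lemma C.4** (Li and Anantharam, 2021, Definition 1 and Lemma 1). *For probability densities $P$ and $Q$, the point $X_P$ has law $P$, and almost surely*
$$\Pr(X_Q\ne X_P\mid X_P)\le1-\Big(1+\frac{P(X_P)}{Q(X_P)}\Big)^{-1}\le\frac{P(X_P)}{Q(X_P)}.$$

**Lemma C.5.** *Let $B\ge C\log(Md)$. For $a=1$ and $B\le d$, Anchor with $\epsilon=\sqrt{b/(Md)}$ has $F=O(\sqrt{Md/B})$. For $a>1$, Anchor with $\epsilon=1$ has $F=O(M+Md/B)$, where the constants, including $C$, depend on $a$.*

*Proof.* Condition on the local steps, put $Y^2=\sum_m\|y_m-y_1\|^2$, and suppose $D>0$.

*Decoding errors.* Apply Lemma C.4 for each value of the label and sum. The density ratio $d\mathcal N_1/d\mathcal N_m$ has mean $\exp(b\|y_m-y_1\|^2/(12D^2))$ under $\mathcal N_1$. Thus
$$\Pr(o_m\ne o_1)\le2^{-b}\exp\frac{b\|y_m-y_1\|^2}{12D^2}.$$
If $Y\le2D$, this is at most $2^{-b/2}$. Given the Poisson points, if some worker decodes incorrectly, then $\iota=1$ with probability at most $2^{-b}$.

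*Anchor noise.* The point $o_1$ has law $\mathcal N_1$. Each other $o_m$ is one of the $2^b$ points obtained from the possible labels, each of which has law $\mathcal N_m$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, the maximum of $2^b$ variables with law $\chi^2_d$ has mean $O(b+d)$, whatever their dependence. Hence
$$\mathbb E\|o_m-y_m\|^2\le CD^2(1+d/b).\tag{15}$$

*Contraction.* Let $D_+^2=\sum_m\|z_m^+-z_1^+\|^2$. There are three cases.

- If all workers decode correctly, then $D_+^2/a^2=(1-\epsilon)^2Y^2$.
- If $\iota=0$, then $D_+^2/a^2=Y^2$.
- Otherwise, $D_+^2/a^2\le2Y^2+4\sum_m\big(\|o_m-y_m\|^2+\|o_1-y_1\|^2\big)$.

Combining them gives
$$\frac{\mathbb ED_+^2}{a^2}\le(1-\epsilon)^2Y^2+Y^2\big(M2^{-b/2}+\mathbf 1_{Y>2D}\big)+2^{-b}\big(2Y^2+CMdD^2\big).$$
This also holds when $D=0$.

Now average over the local steps. Lemma C.1 and the triangle inequality in $\ell_2$ give $\mathbb EY^2\le D^2+2Ms^2$ and $\mathbb E(Y-D)_+^2\le2Ms^2$. Also $Y^2\mathbf 1_{Y>2D}\le4(Y-D)_+^2$. Since $M2^{-b/2}\le1$, we obtain
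$$\mathbb ED_+^2\le a^2\big((1-\epsilon)^2+CMd\,2^{-b/2}\big)D^2+Ca^2Ms^2.\tag{16}$$

*Distance to the global model.* By (2), $z_m^+-x_{r+1}=a\big(y_m-\overline y+\epsilon\iota(o_m-y_m)\big)$. With (15), this gives
$$\frac1M\sum_m\mathbb E\|z_m^+-x_{r+1}\|^2\le Ca^2\Big(\frac{D^2}M+s^2+\epsilon^2D^2\big(1+\tfrac db\big)\Big).\tag{17}$$

For $a=1$, the assumption on $B$ makes $CMd\,2^{-b/2}\le\epsilon/2$. Then (16) gives $\mathbb ED^2=O(Ms^2/\epsilon)$ in every round. By (17),
$$F=O(1/\epsilon+\epsilon Md/b)=O(\sqrt{Md/B}).$$

For $a>1$ and $\epsilon=1$, the assumption on $B$ makes $a^2CMd\,2^{-b/2}\le1/2$. Then $\mathbb ED^2=O(a^2Ms^2)$, and (17) gives $F=O(a^4M(1+d/B))$. ∎

Lemma C.2 gives the upper bound in Theorem 5.1. Choosing the better of Damped and Probe gives the upper bound in Theorem 5.2(1). Choosing the best of all three protocols gives the upper bound in Theorem 5.2(2), where Probe alone covers $B>d$. The second part of Lemma C.5 completes Theorem 5.3.
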